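# Six Complexity Classes for Finite Answer Set Languages with Choice and Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the stable model semantics of Ferraris, any formula built from propositional connectives and aggregates can serve as a rule. Every finite set of formulas therefore determines a language, whose programs consist of instances of those formulas with atoms or truth constants as arguments. We study the problem of deciding whether such a program has a stable model. For every finite language containing the choice rule $a\vee\neg a$ and the constraint $\neg(a\wedge b)$, the problem is in P or is complete for one of NP, coNP, DP, $\Theta_2^P$ and $\Sigma_2^P$. All six cases occur, and explicit closure properties of models and reducts tell them apart. For all finite languages, with no further assumption, we prove that the problem is either $\Sigma_2^P$-complete or in $\Theta_2^P$. We also give a criterion under which it is in NP and outside of which it is coNP-hard.

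## 1 Introduction

In answer set programming (ASP), a search problem is described by a logic program, and its solutions are read off the stable models of that program [Gelfond and Lifschitz, 1988]. The kind of solver needed depends on the constructs that programs may use. The existence of a stable model is NP-complete for traditional programs [Marek and Truszczyński, 1991] and $\Sigma_2^P$-complete for disjunctive programs [Eiter and Gottlob, 1995].

With aggregates, the shape of a rule is a poor guide to its cost. Ferraris [2008] defined stable models for arbitrary formulas, treating aggregates and connectives by the same reduct. He showed that a sum with one positive and one negative weight already brings nondisjunctive programs to the second level of the polynomial hierarchy, while monotone and antimonotone aggregates do not. Since every formula is a possible rule in this semantics, one can ask a general question. Given any set of constructs, how hard is the language that they generate?

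For classical satisfiability the corresponding question was answered by Schaefer [1978]. This paper proves theorems of the same kind for stable models. By a *language* we mean a finite set of formulas, used as schemas into which atoms, $\top$ and $\bot$ may be substituted. We show the following about the existence of a stable model.

(i) For every language containing $a\vee\neg a$ and $\neg(a\wedge b)$, the problem is in P or is complete for NP, coNP, DP, $\Theta_2^P$ or $\Sigma_2^P$. The case can be determined by inspecting the models and reducts of the schemas.

(ii) For every language, the problem is $\Sigma_2^P$-complete or can be solved with logarithmically many calls to a SAT solver.

The two schemas in (i) let a program choose an atom freely and declare two atoms incompatible. The second is also how Ferraris expresses the consistency requirement for strong negation. We prove (i) under a weaker hypothesis, stated in Section 3.1.

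The argument treats the models of a formula and the models of its reducts as two separate collections of Boolean relations. Schaefer's criterion applied to the first governs the search for a candidate. Applied to the second, it governs the stability test. The main work is to determine how the choice of a candidate can influence the test. Even when both tasks are hard, their interaction may be too weak for $\Sigma_2^P$-hardness, and this is the origin of DP and $\Theta_2^P$.

Outside the hypothesis of the classification, two groups of languages receive an upper bound but not always an exact complexity. One of them contains a language equivalent to UNIQUE SAT.

Section 2 defines languages and reduces the question to a standard form. Section 3 states the classification, gives examples and compares it with earlier work. All proofs are in Section 4, and Section 5 describes what remains open.

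## 2 Languages

### 2.1 Definition

We follow [Ferraris, 2008]. *Formulas* are built from atoms and $\bot$ using $\wedge$, $\vee$, $\to$ and aggregates
$$op\langle\{F_1=w_1,\dots,F_n=w_n\}\rangle\prec N .$$
A set $X$ of atoms satisfies this aggregate if $op(W)\prec N$, where $W$ is the multiset of the weights $w_i$ with $X\models F_i$. The expressions $\top$, $\neg F$ and $F\leftrightarrow G$ abbreviate $\bot\to\bot$, $F\to\bot$ and $(F\to G)\wedge(G\to F)$. The *reduct* $F^X$ has $\bot$ in place of every maximal subformula of $F$ that is false in $X$.

A *theory* $\Gamma$ is a finite set of formulas, and $\Gamma^X=\{F^X:F\in\Gamma\}$. A set $X$ is a *stable model* of $\Gamma$ if it is a minimal model of $\Gamma^X$. Models are subsets of a finite signature $At(\Gamma)$, which by default consists of the atoms occurring in $\Gamma$.

A *language* $L$ is a finite set of formulas. An *instance* of a formula is obtained by replacing its atoms with atoms (not necessarily distinct), $\top$ or $\bot$. An *$L$-theory* is a finite set of instances of members of $L$. The problem $\mathrm{SM}(L)$ is to decide whether a given $L$-theory has a stable model. Since $L$ is fixed, instances and their reducts can be evaluated by table lookup, so $\mathrm{SM}(L)$ is in $\Sigma_2^P$.

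Completeness and equivalence of problems refer to polynomial-time many-one reductions. DP consists of the intersections of a set in NP with a set in coNP. The class $\Theta_2^P$ consists of the problems solvable in polynomial time with $O(\log n)$ queries to an NP oracle.

### 2.2 Unfounded sets

For a model $X$ of a formula or theory $\Gamma$, let
$$\mathrm{Unf}_\Gamma(X)=\{U\subseteq X : X\setminus U\models\Gamma^X\}.$$
Its members are the sets *unfounded* for $X$ (compare [Leone et al., 1997]). The empty set is always unfounded. We call a nonempty unfounded set a *defect*, so a model is stable iff it has no defect.

For instance, both models of $a\vee\neg a$ are stable. In a theory containing this formula no unfounded set contains $a$, and we call $a$ a *choice atom*. At the other extreme, every subset of a model of $\neg F$ is unfounded. Thus $\neg\neg a$ forces $a$ to be true without excluding it from any unfounded set.

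A family of subsets of a finite set can be viewed as a Boolean relation. A collection of such families is *Schaefer* if one of the following four operations preserves all of them:
$$A\cap B,\qquad A\cup B,\qquad (A\cap B)\cup(A\cap C)\cup(B\cap C),\qquad A\,\triangle\,B\,\triangle\,C .$$
We associate two collections with a language $L$:

- $\mathrm{Mod}(L)$ contains the family of models of $F$, for each $F\in L$;
- $\mathrm{Red}(L)$ contains the family $\mathrm{Unf}_F(X)$ of subsets of $X$, for each $F\in L$ and each model $X$ of $F$.

We say that $L$ is *union-closed* (*intersection-closed*) if union (intersection) preserves all families in $\mathrm{Mod}(L)$.

The interaction between the two collections is described by the properties in Figure 1. A formula or theory has a property if the condition holds for all its models $X,Y$ and all $U\in\mathrm{Unf}(X)$. A language has a property if all its members do.

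| property | condition |
|---|---|
| (pos) | $X\setminus U$ is a model |
| (det) | $X\setminus Y\in\mathrm{Unf}(X)$ |
| (tr) | if $U\subseteq Y$ then $U\in\mathrm{Unf}(Y)$ |
| (up) | if $X\subseteq Y$ then $U\in\mathrm{Unf}(Y)$ |
| (in) | $U\cap Y\in\mathrm{Unf}(X)$ |
| (out) | $U\setminus Y\in\mathrm{Unf}(X)$ |
| (drop) | $X\setminus(U\setminus Y)$ is a model |
| (drop₀) | if $U\cap Y=\emptyset$ then $X\setminus U$ is a model |
| (down) | if $U\subseteq Y\subseteq X$ then $U\in\mathrm{Unf}(Y)$ |
| (in↓) | if $Y\subseteq X$ then $U\cap Y\in\mathrm{Unf}(Y)$ |
| (out↓) | if $Y\subseteq X$ then $U\setminus Y\in\mathrm{Unf}(X)$ |

*Figure 1: Closure properties. The last three are used only in the proofs.*

### 2.3 Positive and deterministic languages

A language is *positive* if it has (pos), and *deterministic* if it has (det). For instance, disjunctive rules without negation form positive languages, and $\{b\wedge c\to a\}$ is deterministic.

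**Proposition 1.** *If $L$ is positive, then $\mathrm{SM}(L)$ is in P when $\mathrm{Mod}(L)$ is Schaefer and is NP-complete otherwise. If $L$ is not positive, then some instance of a member of $L$ has the same models and unfounded sets as $\neg\neg a$, so $\mathrm{SM}(L)$ is equivalent to $\mathrm{SM}(L\cup\{\neg\neg a\})$.*

**Proposition 2.** *A language $L$ is deterministic iff no $L$-theory has two stable models. If $L$ is deterministic, then $\mathrm{SM}(L)$ is in $\Theta_2^P$, and it is in P when $\mathrm{Red}(L)$ is Schaefer. If $L$ is not deterministic, then $\mathrm{SM}(L)$ is equivalent to $\mathrm{SM}(L\cup\{a\vee\neg a\})$.*

We call a language *standard* if it contains $a\vee\neg a$ and $\neg\neg a$. By these propositions, a language that is neither positive nor deterministic can be made standard without changing its complexity.

There is an obstacle to classifying deterministic languages exactly. UNIQUE SAT is the problem of deciding whether a formula has exactly one satisfying assignment. It is coNP-hard and belongs to DP [Blass and Gurevich, 1982]. To our knowledge it has not been shown complete for either class under deterministic reductions.

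**Proposition 3.** *Let $L$ consist of the formula*
$$\bigwedge_{i=1}^3\neg(a_i\leftrightarrow a_i')\ \wedge\ \Big(\bigwedge_{i=1}^3(a_i'\vee\neg a_i')\to a_1\vee a_2\vee a_3\Big).\tag{1}$$
*Then $L$ is deterministic, and $\mathrm{SM}(L)$ is equivalent to UNIQUE SAT.*

## 3 Computational complexity

### 3.1 The classification

The first two statements hold for all languages.

**Proposition 4.** *If $L$ is positive or $\mathrm{Red}(L)$ is Schaefer, then $\mathrm{SM}(L)$ is in NP. Otherwise it is coNP-hard.*

**Proposition 5 (Gap Theorem).** *For every language $L$, $\mathrm{SM}(L)$ is $\Sigma_2^P$-complete or belongs to $\Theta_2^P$.*

**Proposition 6 (Classification Theorem).** *Let $L$ be a language that is not deterministic. Assume that $L$ is not union-closed or that $\mathrm{Red}(L)$ is not Schaefer. Then $\mathrm{SM}(L)$ is in P or is complete for one of NP, coNP, DP, $\Theta_2^P$ and $\Sigma_2^P$. In particular, this holds for every language containing $a\vee\neg a$ and $\neg(a\wedge b)$.*

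### 3.2 Tame languages

A standard language is *tame* if it is of one of the following types.

- *Type I:* it is intersection-closed and has (up).
- *Type II:* it has (tr), and it has (in) or (out).
- *Type III:* it has (tr) and (drop), and it is not of type II.

In each type, choosing a model has a limited effect on stability. In type I, the least model is stable if any model is. In type II, the atoms split into blocks, and a model is stable iff it avoids certain blocks. In type III, all minimal models are stable if any model is.

Two more collections are needed. In both, $F$ ranges over $L$, and $X,Y$ range over the models of $F$.

- $\mathrm{Off}(L)$ consists of the families $\{U\in\mathrm{Unf}_F(X):U\cap Y=\emptyset\}$ of subsets of $X\setminus Y$.
- $\mathrm{Rem}(L)$ consists of the families $\{Z\subseteq U:X\setminus Z\models F\}$ of subsets of $U$, for $U\in\mathrm{Unf}_F(X)$.

**Proposition 7.** *For a tame standard language $L$, the complexity of $\mathrm{SM}(L)$ is as follows.*

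| | $\mathrm{Red}(L)$ Schaefer | $\mathrm{Red}(L)$ not Schaefer |
|---|---|---|
| $\mathrm{Mod}(L)$ Schaefer | in P | coNP-complete |
| $\mathrm{Mod}(L)$ not Schaefer | NP-complete | DP-complete or $\Theta_2^P$-complete |

*In the last case, the problem is $\Theta_2^P$-complete if*

*(a) $L$ is of type II, lacks (drop₀), and $\mathrm{Off}(L)$ is not Schaefer, or*

*(b) $L$ is of type III and $\mathrm{Rem}(L)$ is not Schaefer,*

*and it is DP-complete otherwise.*

**Proposition 8.** *Let $L$ be a standard language that is not tame.*

*(a) If $L$ is not union-closed, then $\mathrm{SM}(L)$ is NP-complete when $\mathrm{Red}(L)$ is Schaefer, and $\Sigma_2^P$-complete otherwise.*

*(b) If $L$ is union-closed and $\mathrm{Red}(L)$ is not Schaefer, then $\mathrm{SM}(L)$ is coNP-complete or $\Sigma_2^P$-complete.*

### 3.3 Example

Let $L_0=\{a\vee\neg a,\ \neg(a\wedge b),\ \neg\neg a\}$, and consider the formulas
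$$\begin{aligned}
K&=\neg\neg(a\vee b\vee c), & H_1&=H\wedge\neg\neg(a\wedge b\wedge c\wedge d),\\
H&=(a\wedge b\to c\vee d), & H_2&=H\wedge\neg\neg\big((a\leftrightarrow b)\wedge(b\leftrightarrow c)\wedge(c\leftrightarrow d)\big).
\end{aligned}$$
Figure 2 shows that all six cases occur.

| formulas added to $L_0$ | none | $K$ | $H_1$ | $K,H_1$ | $K,H_2$ | $H$ |
|---|---|---|---|---|---|---|
| complexity | P | NP | coNP | DP | $\Theta_2^P$ | $\Sigma_2^P$ |

*Figure 2: Six languages. Each entry other than P is a completeness result.*

The first five languages have (tr) and (in), so they are of type II. Among them, $\mathrm{Mod}$ fails to be Schaefer exactly when $K$ is present, and $\mathrm{Red}$ fails to be Schaefer exactly when $H_1$ or $H_2$ is present.

The formula $H_1$ has a single model, so it contributes only $\{\emptyset\}$ to $\mathrm{Off}$. The formula $H_2$ also has the empty model, so it contributes the non-Schaefer family $\mathrm{Unf}_H(\{a,b,c,d\})$. The formula $K$ violates (drop₀) with $X=U=\{a\}$ and $Y=\{b\}$. This accounts for the fourth and fifth entries.

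The last language is not tame, because $H$ violates (up) and (tr) with $X=U=\{c\}$ and $Y=\{a,b,c\}$.

### 3.4 Languages with negation as failure

One traditional rule with negation is enough to leave only two cases.

**Proposition 9.** *If a language $L$ contains $\neg b\to a$, then $\mathrm{SM}(L)$ is NP-complete when $\mathrm{Red}(L)$ is Schaefer, and $\Sigma_2^P$-complete otherwise.*

For instance, let $A$ be $sum\langle\{b=1,c=1\}\rangle\neq1$, which is neither monotone nor antimonotone. The language $\{\neg b\to a,\ A\to a\}$ gives a $\Sigma_2^P$-complete problem. The language $\{\neg b\to a,\ A\leftrightarrow a\}$ gives an NP-complete one, because its reducts amount to linear equations modulo 2. So the cost of an aggregate depends on the schema in which it is used.

### 3.5 Other classifications

**Disjunctive programs.** The closest earlier result is the trichotomy of Truszczyński [2011]. It concerns classes of disjunctive programs defined by the numbers of atoms allowed in the head, positive body and negative body of a rule. Each such class is in P, NP-complete or $\Sigma_2^P$-complete. That theorem allows rules of unbounded length, which we do not. Our schemas, on the other hand, are arbitrary formulas, and three further complexities appear. Closure of the models of reducts under intersection and under union has been used to describe traditional programs [Eiter et al., 2013] and dual-normal programs [Fichte et al., 2015], respectively.

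**Convex aggregates.** Alviano and Faber [2013] identified convexity as the complexity boundary for aggregates in rule bodies under the FLP semantics. An aggregate is convex if every set lying between two of its models is a model. Proposition 9 explains this boundary. In the presence of $b\wedge c\to a$, the only operation of the four that can preserve the models of all reducts is intersection. Let $A$ be an aggregate over atoms other than $a$. The models of each reduct of $A\to a$ are closed under intersection iff, below each model of $A$, the sets falsifying $A$ are closed under subsets. This is convexity.

**Circumscription and quantified constraints.** Kirousis and Kolaitis [2003] classified minimal model checking in Schaefer's framework, and Durand et al. [2012] obtained trichotomies for minimal inference. In circumscription the models determine the minimality test, whereas here the two vary independently. Proposition 4 is a close relative of these results and of those of Creignou and Hébrard [1997]. The main contribution of this paper is Propositions 5–8. The classes DP and $\Theta_2^P$ also arise for quantified constraints over larger finite domains [Zhuk and Martin, 2022].

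## 4 Proofs

A *system* over a collection $\mathcal R$ of Boolean relations is a finite conjunction of relations from $\mathcal R$ applied to variables and to the constants 0 and 1. We identify a solution with the set of variables that it makes true. We use three known facts.

**Fact 1** [Schaefer, 1978]. *If a finite collection $\mathcal R$ is Schaefer, then solvability of systems over $\mathcal R$ is in P. Otherwise every Boolean relation is a projection of the set of solutions of some system over $\mathcal R$, and solvability is NP-complete.*

**Fact 2** [Post, 1941]. *If $\mathcal R$ is not Schaefer, then every Boolean operation preserving all its relations is a constant, a projection or a negated projection.*

**Fact 3** [Wagner, 1987; 1990]. *Every problem in $\Theta_2^P$ reduces to deciding whether an even number of Boolean formulas $\chi_1,\dots,\chi_{2k}$ are satisfiable, for sequences in which satisfiability of $\chi_{j+1}$ implies satisfiability of $\chi_j$.*

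A *CNF* will have three distinct variables in each clause, and each of its variables will occur in some clause. Any Boolean formula can be turned in polynomial time into a CNF whose satisfying assignments project onto those of the formula.

We often use the fact that models and unfounded sets are determined formula by formula. In particular, a subset $U$ of a model $X$ of $\Gamma$ is unfounded iff $U\cap At(F)\in\mathrm{Unf}_F(X\cap At(F))$ for all $F\in\Gamma$.

### 4.1 Proofs of Propositions 1–3

Let $hF$ be the instance of $F$ given by a substitution $h$. Write
$$X^h=\{a:h(a)\in X\cup\{\top\}\},\qquad U_h=\{a:h(a)\in U\}.$$

**Lemma 1.**

*(a) $X\models hF$ iff $X^h\models F$. In that case, a set $U\subseteq X$ belongs to $\mathrm{Unf}_{hF}(X)$ iff $U_h\in\mathrm{Unf}_F(X^h)$.*

*(b) If $L$ has a property from Figure 1, then so does every $L$-theory.*

*(c) If $\mathrm{Mod}(L)$ is Schaefer, one can decide in polynomial time whether an $L$-theory has a model with prescribed values on given atoms. If $\mathrm{Red}(L)$ is Schaefer, one can decide in polynomial time whether a given model has a defect inside a given set.*

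*Proof.* Structural induction gives the first claim of (a). A second induction shows that, for $Z\subseteq X$, $Z\models(hF)^X$ iff $Z^h\models F^{X^h}$. Since $(X\setminus U)^h=X^h\setminus U_h$, part (a) follows.

We also have $(U\cap Y)_h=U_h\cap Y^h$, $(U\setminus Y)_h=U_h\setminus Y^h$ and $(X\setminus Y)_h=X^h\setminus Y^h$. The premises in Figure 1 are preserved by these maps. Hence the properties pass to instances, and then, formula by formula, to theories.

By (a), the models of an $L$-theory are the solutions of a system over $\mathrm{Mod}(L)$. The unfounded sets of a model are the solutions of a system over $\mathrm{Red}(L)$. Part (c) follows from Fact 1; to look for a nonempty solution, set each variable to 1 in turn. ∎

Conversely, the failure of a property has a small witness, obtained by identifying atoms as in [Schaefer, 1978]. Let $X,Y$ be models of $F\in L$, and let $U\in\mathrm{Unf}_F(X)$. The *collapse* of $(F,X,Y,U)$ is the instance of $F$ given by the following table.

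| | in $X\setminus U$ | in $U$ | not in $X$ |
|---|---|---|---|
| in $Y$ | $\top$ | $y$ | $q$ |
| not in $Y$ | $p$ | $b$ | $\bot$ |

By Lemma 1(a), over the signature $\{p,q,b,y\}$ the collapse has the models
$$X^\circ=\{p,b,y\},\qquad Y^\circ=\{q,y\},$$
and $\{b,y\}$ is unfounded for $X^\circ$. The same holds for a theory made of several collapses. When a cell of the table is necessarily empty, we omit its atom. The sets named in Figure 1 are unions of cells, so the collapse of a violation of a property is again a violation.

**Proof of Proposition 1.** Under (pos), removing a defect from a model gives a smaller model. So minimal models are stable, $\mathrm{SM}(L)$ is satisfiability, and Fact 1 applies.

If (pos) fails, collapse a violation with $Y=X$. The result has the single atom $y$ and the single model $\{y\}$, for which $\{y\}$ is unfounded. ∎

In any language that is not positive, we write $\neg\neg a$ for the instance just found.

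**Proof of Proposition 2.** Assume (det). If $X$ is stable and $Y$ is a model, then $X\setminus Y=\emptyset$. So a stable model is the least model, and it is unique. Hence a stable model exists iff the theory is satisfiable and no model of least cardinality has a defect. Binary search for that cardinality, followed by one more query, decides this in $\Theta_2^P$.

Assume in addition that $\mathrm{Red}(L)$ is Schaefer. Complementation exchanges union with intersection and commutes with the two ternary operations. So one operation $g$ among the four preserves $\{Z\subseteq X:Z\models F^X\}$ for every instance $F$ and every model $X$ of $F$.

Given an $L$-theory, replace the family of models of each formula by its closure under $g$. This gives a system over a fixed finite Schaefer collection. If $X$ is a model of $F$, then $X\cap Y\models F^X$ for every $Y$ in the closure. Indeed, this holds for models $Y$ by (det), and intersecting with $X$ commutes with $g$. Consequently a stable model is a solution of the system that is contained in all solutions. We can compute the set of atoms true in all solutions and test whether it is a stable model, both in polynomial time.

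Now assume that (det) fails, and collapse a violation with $U=\emptyset$. Add a copy of the collapse with $p$ and $q$ exchanged. The resulting theory $P(p,q)$ has the stable models $\{p\}$ and $\{q\}$. It remains to simulate $a\vee\neg a$.

- If $\emptyset$ is a model of $P$, then $P(a,\bot)$ has the same models and unfounded sets as $a\vee\neg a$.
- If $\{p,q\}$ is a model for which $\{q\}$ is not unfounded, the same is true of $P(\top,a)$.
- Otherwise replace each $a\vee\neg a$ by $P(a,a')$ with a fresh atom $a'$. Every model contains $a$ or $a'$, and a model containing both has the defect $\{a'\}$. In the remaining models, $P(a,a')$ just excludes $a$ and $a'$ from unfounded sets. So the stable models of the two theories correspond. ∎

**Proof of Proposition 3.** A model of (1) contains exactly one atom of each pair $a_i,a_i'$, and at least one $a_i$. A subset $U$ of a model $X$ is unfounded iff some $a_i'$ is in $U$ or some $a_i$ is in $X\setminus U$. This says that replacing the atoms of $U$ by their partners gives a model. Property (det) follows.

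UNIQUE SAT reduces to its restriction to clauses of three literals, repetitions allowed. Use one atom for each literal, and for each clause instantiate the $a_i$ by its literals and the $a_i'$ by their complements. The models are the satisfying assignments. The defects of a model correspond to the other satisfying assignments. This reduces UNIQUE SAT to $\mathrm{SM}(L)$.

Conversely, a stable model of an $L$-theory is contained in every model. Distinct models of (1) are incomparable, so it is the only model. Hence a stable model exists iff there is exactly one pair $(X,U)$ with $X$ a model and $U\in\mathrm{Unf}(X)$. This is an instance of UNIQUE SAT. ∎

### 4.2 Proof of Proposition 4

The next lemma is a form of the hardness of finding a nontrivial solution [Creignou and Hébrard, 1997]. Its proof uses the indicator construction of Jeavons et al. [1997]. The variable $z$ plays the role of the saturation atom of Eiter and Gottlob [1995].

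**Lemma 2.** *Let $\mathcal R$ be a finite non-Schaefer collection of families, each containing $\emptyset$. From a CNF $\psi$ one can construct in polynomial time a system over $\mathcal R$, without the constant 1, whose variables include those of $\psi$ and a variable $z$, such that*

- *every nonempty solution contains $z$, and*
- *the restrictions of the nonempty solutions to the variables of $\psi$ are exactly the satisfying assignments of $\psi$.*

*Proof.* Take a variable $v_s$ for each nonzero $s\in\{0,1\}^7$, and let $v_{0\dots0}$ be the constant 0. For every $R\in\mathcal R$ and every matrix with seven rows from $R$ and columns $s_1,\dots,s_k$, impose $R(v_{s_1},\dots,v_{s_k})$. The solutions are the 7-ary operations that preserve $\mathcal R$ and map $0\dots0$ to 0. By Fact 2, they are the constant 0 and the seven projections.

Take a copy of this system for each clause of $\psi$, and list the seven satisfying assignments of the clause as the rows of a matrix. Identify each variable of the clause with $v_s$, where $s$ is its column, and identify $z$ with $v_{1\dots1}$. In a nonempty solution some copy is a projection, so $z$ is true. Then every copy is a projection, which means that every clause is satisfied. Conversely, a satisfying assignment selects a projection in each copy. ∎

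**Lemma 3.** *Assume that $L$ is not positive and $\mathrm{Red}(L)$ is not Schaefer. From a CNF $\psi$ one can construct in polynomial time an $L$-theory $\Delta_\psi$ whose only model is $At(\Delta_\psi)$. Every defect of this model contains a distinguished atom $z$, and the restrictions of the defects to the variables of $\psi$ are exactly the satisfying assignments of $\psi$.*

*Proof.* Apply Lemma 2 to $\mathrm{Red}(L)$. Turn each use of a relation $\mathrm{Unf}_F(X)$ into an instance of $F$ as follows. Atoms outside $X$ become $\bot$. Each atom of $X$ becomes the variable in its position, or $\top$ if that position holds 0. Add $\neg\neg v$ for every variable $v$. By Lemma 1(a), the unfounded sets are the solutions of the system. ∎

**Proof of Proposition 4.** Membership in NP follows from Proposition 1 and Lemma 1(c). In the remaining case, $\Delta_\psi$ has a stable model iff $\psi$ is unsatisfiable. ∎

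### 4.3 Proof of Proposition 7

Let $L$ be standard. We first describe some $L$-theories in which all atoms are choice atoms, so that all models are stable.

- If $L$ is not union-closed, collapse two models whose union is not a model, taking $U=\emptyset$, and make $p,q$ choice atoms. The resulting theory $N_1(p,q)$ has the models $\{p\}$ and $\{q\}$ but not $\{p,q\}$.
- If $L$ is not intersection-closed, we similarly get $N_0(p,q)$, which has the models $\{p\}$ and $\{q\}$ but not $\emptyset$.
- When both exist, their union $N(p,q)$ has exactly the models $\{p\}$ and $\{q\}$.
- If $\mathrm{Mod}(L)$ is not Schaefer, apply Fact 1 to each clause of a CNF for a Boolean formula $\varphi$. This gives, in polynomial time, a theory $C_\varphi$ on choice atoms whose models project onto the satisfying assignments of $\varphi$.

**Lemma 4.** *Assume that $L$ is standard and has (tr), but has neither (in) nor (out). There is an $L$-theory $E(b,y)$ over $\{p,q,b,y\}$, containing $\neg\neg y$ and with choice atoms $p,q$, that has $X^\circ$ and $Y^\circ$ among its models. Its models without $b$ are stable, and its models with $b$ have $\{b,y\}$ as their only defect.*

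*Proof.* Take the collapses of a violation of (in) and a violation of (out), and add $p\vee\neg p$, $q\vee\neg q$ and $\neg\neg y$. The set $\{b,y\}$ is unfounded for $X^\circ$, while $\{y\}$ and $\{b\}$ are not. Any defect of any model is a subset of $\{b,y\}\subseteq X^\circ$. By (tr) it is a defect of $X^\circ$, and so it equals $\{b,y\}$. By (tr) again, $\{b,y\}$ is a defect of every model containing $b$. ∎

**Lemma 5.** *Suppose that, from CNFs $\varphi$ and $\psi$, one can construct in polynomial time an $L$-theory that has a stable model iff $\varphi$ is satisfiable or $\psi$ is unsatisfiable. Then $\mathrm{SM}(L)$ is $\Theta_2^P$-hard.*

*Proof.* In Fact 3, the number of satisfiable formulas is even iff, for every $i$, $\chi_{2i}$ is satisfiable or $\chi_{2i-1}$ is unsatisfiable. Take the union of the corresponding $k$ theories on disjoint signatures. ∎

**Proof of Proposition 7.** If $\mathrm{Mod}(L)$ is not Schaefer, $C_\varphi$ gives NP-hardness. If $\mathrm{Red}(L)$ is not Schaefer, $\Delta_\psi$ gives coNP-hardness. If neither is Schaefer, their disjoint union gives DP-hardness. Together with Proposition 4, this settles the NP-complete entry. The remaining upper bounds and the $\Theta_2^P$-hardness claims are proved type by type.

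**Type I.** Here $\mathrm{Mod}(L)$ is Schaefer, and a satisfiable theory has a least model, computable in polynomial time. By (up), its defects are defects of every model. So it suffices to test this model. The test is in coNP, and it is in P if $\mathrm{Red}(L)$ is Schaefer.

**Type II: blocks.** Let $\Gamma$ be an $L$-theory. If $L$ has (in), call a set $Z\subseteq At(\Gamma)$ *closed* if, for every $F\in\Gamma$, the set $Z\cap At(F)$ is an intersection of models of $F$. The empty intersection is $At(F)$. If $L$ has (out) but not (in), use the complements of the models of $F$ in $At(F)$ instead.

Closed sets are preserved by intersection. The least closed set $cl(a)$ containing an atom $a$ is computed in polynomial time by enlarging $\{a\}$ one formula at a time. Define the *blocks* to be the classes of the relation $cl(a)=cl(a')$. Every model of $\Gamma$ is closed or has a closed complement, so it is a union of blocks.

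If $U\in\mathrm{Unf}_\Gamma(X)$ and $Z$ is closed, then $U\cap Z\in\mathrm{Unf}_\Gamma(X)$, by repeated use of (in) or (out) in each formula. Hence a minimal defect $U$ is contained in $cl(a)$ for every $a\in U$, and so it lies within one block. Call a block *bad* if it contains a defect of some model. By (tr), that set is a defect of every model containing the block. Therefore
$$\text{a model is stable iff it contains no bad block.}\tag{2}$$

Badness is an NP property. We can find the number $k$ of bad blocks by binary search, and then ask whether there are $k$ bad blocks and a model avoiding them. So $\mathrm{SM}(L)$ is in $\Theta_2^P$.

Suppose that $\mathrm{Mod}(L)$ is Schaefer. The absence of stable models is certified by a list of bad blocks, with witnesses, such that no model avoids them all. So the problem is in coNP. If $\mathrm{Red}(L)$ is Schaefer too, we find for each block a model containing it, if there is one, and look for a defect inside the block. By Lemma 1(c) and (2), the problem is then in P.

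**Type II: membership in DP.** Call a block *pinned* if it meets every model of some formula $F\in\Gamma$. A pinned block is contained in every model of $\Gamma$. By (2), a stable model exists iff

1. no pinned block is bad, and
2. some model contains no bad unpinned block.

The first condition is in coNP. We show that the second is in NP unless (a) holds. Let $B$ be an unpinned block contained in a model $X$. For each $F\in\Gamma$ choose a model $Y_F$ of $F$ disjoint from $B$.

If $\mathrm{Off}(L)$ is Schaefer, these models exhibit the unfounded subsets of $B$ as the solutions of a system over $\mathrm{Off}(L)$. So, given $X$, we can test whether $B$ is bad in polynomial time.

If $L$ has (drop₀) and $U\subseteq B$ is a defect of $X$, then the models $Y_F$ show that $X\setminus U$ satisfies every $F$. So a minimal model contains no bad unpinned block, and the second condition is just satisfiability.

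**Type II: hardness for $\Theta_2^P$.** Assume (a), with $\mathrm{Mod}(L)$ not Schaefer. Given $\varphi$ and $\psi$, apply Lemma 2 to $\mathrm{Off}(L)$ and $\psi$, obtaining a system on a set $B$ of fresh variables. Form the theory consisting of the following.

- The theories $N(p,q)$ and $C_{p\vee\varphi}$.
- For each $v\in B$, the collapse of a violation of (drop₀), with $v$ in place of $b$. It has the models $\{p,v\}$ and $\{q\}$ but not $\{p\}$, and $\{v\}$ is unfounded for $\{p,v\}$.
- For each use in the system of the relation given by $F,X,Y$, an instance of $F$. Atoms in $X\cap Y$ become $\top$, atoms outside $X\cup Y$ become $\bot$, and atoms in $Y\setminus X$ become $q$. Each atom in $X\setminus Y$ becomes the variable in its position, or $p$ if that position holds 0.

Models containing $p$ exist, and each of them contains all of $B$. Their unfounded sets are the solutions of the system, so they are stable iff $\psi$ is unsatisfiable. Models without $p$ exist only if $\varphi$ is satisfiable. In that case one of them is disjoint from $B$. It consists of choice atoms and is therefore stable. Lemma 5 applies.

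**Type III: upper bounds.** Call a defect $U$ of $X$ *fatal* if there is no nonempty $Z\subseteq U$ such that $X\setminus Z$ is a model. By (drop), a fatal defect is contained in every model. By (tr), it is then a defect of every model. Every defect of a minimal model is fatal. So, for a satisfiable theory, the following are equivalent: there is a stable model; all minimal models are stable; no model has a fatal defect.

Testing the models of least cardinality, as in the proof of Proposition 2, puts the problem in $\Theta_2^P$. If $\mathrm{Mod}(L)$ is Schaefer, we can compute a minimal model in polynomial time and test it. This gives coNP, or P when $\mathrm{Red}(L)$ is Schaefer. If $\mathrm{Rem}(L)$ is Schaefer, then whether a given defect is fatal can be decided in polynomial time by Fact 1. The absence of fatal defects is then a coNP condition, and the problem is in DP.

**Type III: hardness for $\Theta_2^P$.** Assume (b), with $\mathrm{Red}(L)$ not Schaefer. Apply Lemma 2 to $\mathrm{Rem}(L)$ and $\varphi$, obtaining a system on a set $B$ of fresh variables. Form the theory consisting of the following.

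- The theory $\Delta_\psi$, with its distinguished atom named $y$.
- For each $v\in B$, a copy of $E(v,y)$ with its own atoms $p,q$.
- For each use in the system of the relation given by $F,X,U$, an instance of $F$. Atoms outside $X$ become $\bot$, and atoms in $X\setminus U$ become $\top$. Each atom in $U$ becomes the variable in its position, or $y$ if that position holds 0.

As $M$ ranges over the models of this theory, $B\setminus M$ ranges over the solutions of the system. So $B\setminus M$ can always be empty, and it can be nonempty iff $\varphi$ is satisfiable.

If some $v\in B$ is false in $M$, then $E(v,y)$ excludes $y$ from unfounded sets. All defects of the copies of $E$ and of $\Delta_\psi$ contain $y$, so $M$ is stable. If $B\subseteq M$, the defects of $M$ are exactly the sets $B\cup D$, where $D$ is a defect of the model of $\Delta_\psi$. Then $M$ is stable iff $\psi$ is unsatisfiable. Lemma 5 applies. ∎

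### 4.4 Proofs of Propositions 8 and 9

Let $G$ be a theory, and let $T$ be a set of atoms, called *terminals*, that are true in all models of $G$. A model $X$ is *proper* if each of its defects meets $T$. Its *offer* is $\{U\cap T:U\in\mathrm{Unf}_G(X)\}$. We call $G$ a *dilemma* if it has proper models and their offers have no least element under inclusion.

A proper model with the offer $\{\emptyset\}$ is stable. So the following is sufficient for being a dilemma:
$$G\text{ has no stable model, and has proper models with offers }\{\emptyset,\{y\}\}\text{ and }\{\emptyset,\{y'\}\},\ y\ne y'.\tag{3}$$

**Lemma 6.** *If $L$ is not positive, $\mathrm{Red}(L)$ is not Schaefer, and some $L$-theory is a dilemma, then $\mathrm{SM}(L)$ is $\Sigma_2^P$-hard.*

*Proof.* Let $X_0,X_1$ be proper models of the dilemma $G$ with distinct minimal offers $O_0,O_1$. Put $A_0=O_0\setminus O_1$ and $A_1=2^T\setminus O_0$. Then $O_0$ avoids $A_1$, and $O_1$ avoids $A_0$. The offer of every proper model meets $A_0$ or $A_1$. Indeed, if it avoids $A_1$, it equals $O_0$ by minimality, and $A_0$ is nonempty.

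Consider a quantified Boolean formula $\exists x_1\dots x_n\,\forall w\,\neg\chi(x,w)$. Take disjoint copies $G_1,\dots,G_n$ of $G$, and regard their terminals as Boolean variables. Let $\psi$ be a CNF expressing that $\chi(x,w)$ holds and that, for every $j$, the set of true terminals of $G_j$ belongs to $A_{x_j}$. Let
$$\Gamma=G_1\cup\dots\cup G_n\cup\Delta_\psi,$$
where $\Delta_\psi$ shares only the terminals with the copies.

A model of $\Gamma$ amounts to a choice of a model for each copy. If one of these is not proper, it has a defect avoiding the terminals, which is also a defect in $\Gamma$. If all are proper, every defect in $\Gamma$ meets $At(\Delta_\psi)$. By Lemma 3, a defect then exists iff there are $x,w$ such that $\chi(x,w)$ holds and the offer chosen in each $G_j$ meets $A_{x_j}$.

If $x$ satisfies $\forall w\,\neg\chi(x,w)$, choosing $X_{x_j}$ in each $G_j$ therefore gives a stable model. Conversely, given a stable model, choose each $x_j$ so that the offer in $G_j$ meets $A_{x_j}$. Then no $w$ satisfies $\chi(x,w)$. ∎

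A *switch* is an $L$-theory $W(c,y)$ containing $c\vee\neg c$ and $\neg\neg y$, possibly with further atoms, such that

1. it has a stable model, and all its stable models contain $c$; and
2. it has a model without $c$ all of whose defects contain $y$.

In each copy of a switch, the further atoms are fresh.

**Lemma 7.** *Assume that $L$ is standard, is not union-closed and has a switch. Then $\mathrm{SM}(L)$ is NP-hard, and some $L$-theory is a dilemma.*

*Proof.* The theory $N_1(c,c')\cup W(c,y)\cup W(c',y')$, with terminals $y,y'$, satisfies (3).

Given a CNF, take an atom $c_\ell$ for each literal $\ell$ and an atom $y_C$ for each clause $C$. Include $N_1(c_x,c_{\neg x})$ for each variable $x$, and $W(c_\ell,y_C)$ for each $\ell\in C$.

Given a satisfying assignment, make $c_\ell$ true iff $\ell$ is true. Use a stable model in the switches of true literals, and the model from condition 2 in the others. No unfounded set contains any $y_C$, since one switch of $C$ is in a stable model. Hence all unfounded sets are empty.

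Conversely, consider a model in which $c_\ell$ is false for all literals of some clause $C$. Each switch of $C$ has a defect. If one of these defects avoids $y_C$, it is a defect of the whole model. Otherwise their union is one. So in a stable model the true atoms $c_\ell$ give a consistent set of literals meeting every clause. ∎

**Proof of Proposition 8(a).** By Lemmas 6 and 7 and Proposition 4, it suffices to find a switch.

*Case 1: (up) fails.* The collapse of a violation has only the atoms $q,y$. Add $q\vee\neg q$ and $\neg\neg y$. The models are $\{y\}$, with the defect $\{y\}$, and $\{q,y\}$, which is stable. This is a switch with $c=q$.

If (up) holds, then $L$ is not intersection-closed, since it is not of type I. So $N(p,q)$ is available in the remaining cases.

*Case 2: (up) holds and (tr) fails.* The collapse of a violation of (tr) has only the atoms $p,q,y$. Add $N(p,q)$ and $\neg\neg y$. The models are $\{p,y\}$, with the sole defect $\{y\}$, and $\{q,y\}$, which is stable. This is a switch with $c=q$.

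*Case 3: (up) and (tr) hold.* Since $L$ is not tame, (in), (out) and (drop) all fail. Add to $E(b,y)$ the theory $N(p,q)$ and the collapse of a violation of (drop). That collapse excludes $\{p,y\}$ from the models. So the only model without $q$ is $X^\circ$, whose sole defect is $\{b,y\}$. The model $Y^\circ$ is stable. Again this is a switch with $c=q$. ∎

**Proof of Proposition 8(b).** The problem is coNP-hard by Proposition 4. By Lemma 6, it suffices to prove membership in coNP under the assumption that no $L$-theory is a dilemma. Since $L$ is union-closed, $\mathrm{Mod}(L)$ is Schaefer.

We first show that (down) holds. Otherwise, collapse a violation and add $p\vee\neg p$ and $\neg\neg y$. The resulting theory $W'(p,y)$ has two models: $\{y\}$, which is stable, and $\{p,y\}$, with the sole defect $\{y\}$. Since $L$ is not of type I, either $N_0$ exists or (up) fails. In the first case
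$$N_0(p,p')\cup W'(p,y)\cup W'(p',y')$$
satisfies (3). In the second case $W(p,y)\cup W'(p,y')$ does, where $W$ is the switch of Case 1 above. Both contradict the assumption.

*Case 1: $L$ has (in↓) or (out↓).* Let $Z$ be a set of atoms disjoint from all stable models of $\Gamma$, initially empty. If some model avoids $Z$, there is a greatest such model $X$, and it can be computed in polynomial time.

If $L$ has (in↓), call every defect of $X$ *safe*. Otherwise call a defect $U$ of $X$ *safe* if each model $Y\subseteq X$ either contains $U$ or is disjoint from it. Safety can be checked in polynomial time by Lemma 1(c). Under (out↓) every minimal defect is safe. So $X$ has a safe defect unless it is stable.

No stable model $Y$ meets a safe defect $U$. Indeed, $Y\subseteq X$, and a nonempty $U\cap Y$ would be a defect of $Y$, by (in↓) or by (down). So $U$ may be added to $Z$. It follows that $\Gamma$ has no stable model iff some sequence of at most $|At(\Gamma)|$ such steps ends with a set $Z$ that no model avoids. This sequence is a certificate, and the problem is in coNP.

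*Case 2: both properties fail.* Take the collapses of the two violations, in which $q$ is absent, and add $p\vee\neg p$ and $\neg\neg y$. Call the result $E'(b,y)$. Its model $Y^\circ=\{y\}$ is stable. By (down), $\{y\}$ is unfounded for no model, and $\{b,y\}$ is unfounded for every model containing $b$. The set $\{b\}$ is not unfounded for $X^\circ$. So $\{b,y\}$ is the sole defect of $X^\circ$.

Given a satisfiable $L$-theory $\Gamma$, add $E'(a,y_a)$ for every $a\in At(\Gamma)$, with fresh atoms $y_a$ and $p_a$. Take the $y_a$ as terminals, and identify sets of terminals with subsets of $At(\Gamma)$. Every model that extends a model $X$ of $\Gamma$ has an offer containing $\mathrm{Unf}_\Gamma(X)$. The extension that makes $p_a$ true exactly for $a\in X$ is proper, and its offer equals $\mathrm{Unf}_\Gamma(X)$.

The enlarged theory is not a dilemma, so some proper model has a least offer. Its restriction $X$ to $At(\Gamma)$ satisfies $\mathrm{Unf}_\Gamma(X)\subseteq\mathrm{Unf}_\Gamma(Y)$ for all models $Y$ of $\Gamma$. Hence, if $\Gamma$ has no stable model, some set is a defect of all its models. That set is contained in every model and is a defect of the greatest one. Conversely, by (down), any set with these two properties is a defect of every model. Both properties, and satisfiability, can be checked in polynomial time. So the problem is in coNP. ∎

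**Proof of Proposition 9.** Stable model existence is NP-hard already for rules of the form $\neg b\to a$ [Marek and Truszczyński, 1991; Truszczyński, 2011]. So the Schaefer case follows from Proposition 4.

For the other case, the instance $\neg a\to a$ shows that $L$ is not positive. Consider
$$\{\neg p\to q,\ \ \neg q\to p,\ \ \neg p\to y,\ \ \neg q\to y',\ \ \neg y\to y,\ \ \neg y'\to y'\}$$
with terminals $y,y'$. It has three models. The model $\{p,y,y'\}$ has the sole defect $\{y\}$, the model $\{q,y,y'\}$ has the sole defect $\{y'\}$, and $\{p,q,y,y'\}$ has the defect $\{p\}$. So (3) holds, and Lemma 6 applies. ∎

### 4.5 Proofs of Propositions 5 and 6

**Proof of Proposition 5.** If $L$ is positive or deterministic, or if $\mathrm{Red}(L)$ is Schaefer, then $\mathrm{SM}(L)$ is in $\Theta_2^P$ by Propositions 2 and 4. Otherwise, by Propositions 1 and 2, we may add $\neg\neg a$ and $a\vee\neg a$ to $L$. The collection $\mathrm{Red}$ remains non-Schaefer, and Propositions 7 and 8 cover all such standard languages. ∎

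**Proof of Proposition 6.** If $L$ is positive, use Proposition 1. Otherwise make $L$ standard in the same way. The hypothesis is preserved when formulas are added, so Proposition 7 or 8 applies. For the last claim, $a\vee\neg a$ has two stable models, and the models of $\neg(a\wedge b)$ are not closed under union. ∎

## 5 Conclusions

We have determined the complexity of stable model existence for every finite language with choice rules and binary incompatibility constraints, whatever connectives and aggregates it uses, when truth constants are allowed as arguments. For all finite languages in this setting, we have shown that the problem is $\Sigma_2^P$-complete or in $\Theta_2^P$.

Two groups of languages are not fully classified. The first consists of the deterministic languages whose reducts are not Schaefer. They lie in $\Theta_2^P$, and an exact classification would have to place UNIQUE SAT. The second consists of the union-closed standard languages that are not tame and whose reducts are Schaefer, together with the languages that Propositions 1 and 2 reduce to them. They lie in NP, and we do not know whether each is in P or NP-complete. For infinite languages, such as those with sums of unbounded length, our lower bounds apply through finite sublanguages, but upper bounds need separate arguments.
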